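# Estimating the Test Error of Any Learning Algorithm from Its Noisy Training Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model has been trained on all $n$ available data points, and its population risk is to be estimated without any further label. For unstable algorithms and noiseless labels, this task is known to be impossible in general. It is shown here that label noise makes it possible for every learning algorithm, at every sufficiently large sample size. The estimator retrains the algorithm on slightly perturbed datasets and combines the results into a Gibbs probability measure on the labels. For noise level $\eta$, it uses at most $\sqrt{n\eta}$ unlabeled patterns and misses a fixed accuracy with probability $O(\log(n\eta)/\sqrt{n\eta})$. Nothing is assumed about stability, the set of models, or the distribution of the patterns. A converse shows that all algorithms can be validated in this way if and only if $n\eta\to\infty$. For binary labels and fixed noise and accuracy, the minimax probability of failure is of exact order $(\log n)/\sqrt n$, and a Gibbs algorithm is a hardest case. Without noise, the same construction fails, in expectation, at only $O(\log N)$ of the first $N$ sample sizes.

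## I. Introduction

The Gibbs algorithm samples a model from the solution to empirical risk minimization with relative entropy regularization (ERM-RER). Its generalization error is proportional to the sum of a mutual information and a lautum information [2]. Perlaza *et al.* [1] extend this identity to $\sigma$-finite reference measures, and they point out that an average over datasets offers only a narrow view of generalization. They propose to study instead the *sensitivity* to deviations towards solutions obtained from other datasets, see also [3]. Describing the generalization of learning algorithms by such deviations is left open in [1].

This work takes up a demanding form of that problem. Given one training dataset and the model that was actually produced from it, can deviations to other datasets determine the population risk of that model?

Earlier answers restrict the algorithm or change the target. Leave-one-out estimates are accurate under stability conditions [4], [5], and cross-validation may track an average over datasets rather than the risk of the fitted model [6]. The coupled bootstrap applies to arbitrary estimators of a Gaussian mean, but it targets an average risk at an inflated noise level [7]. One-sided bounds are available for the Gibbs algorithm at low temperature [8], for non-expansive least-squares methods [9], and for certain learners trained with added randomly labeled points [10].

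For general algorithms, the known results are negative. Black-box tests of performance are severely limited in the absence of assumptions [11]. Gastpar *et al.* [12], [13] ask which algorithms and collections of distributions admit tight generalization bounds. They show that stable algorithms do, and they characterize estimability through a conditional variance. They also exhibit algorithms for which every estimator errs by about $1/4$ with constant probability. The labels in these examples are noiseless.

The main result of this paper is that the obstruction disappears, for all algorithms at once, when the labels are noisy and a few unlabeled patterns are available. The noise may depend on the pattern and may vanish with $n$. For symmetric noise, it suffices that the expected number of flipped labels diverges, and this condition is necessary. In particular, the population risk of the Gibbs algorithm can be estimated dataset by dataset, for every reference measure and regularization factor, however much it overfits.

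The proof combines two known ideas. The first is that an exponential update along a detected discrepancy decreases a relative entropy, so that few discrepancies can occur. This underlies private multiplicative weights [14] and multiaccuracy boosting [15], and it is related to the pinning argument in [16]. It yields accuracy at *most* steps of a sequence. The second is that a few artificial points can be hidden in a shuffled sample, as in sample amplification [17] and the privacy blanket [18]. The new step is to use the second idea to make consecutive steps of the sequence nearly indistinguishable. Accuracy at most steps then transfers to the last step, at which the given model appears and no labels remain to test it.

Section II formulates the problem, and Section III studies Gibbs measures on the labels. Section IV presents the estimator and its guarantees. Section V contains the converse results, Section VI treats noiseless labels, and Section VII concludes.

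## II. The Risk Estimation Problem

Let $\mathcal M$, $\mathcal X$, and $\mathcal Y$ be standard Borel spaces of models, patterns, and labels. The training dataset $\boldsymbol Z=(Z_1,\dots,Z_n)$ consists of independent data points $Z_i=(X_i,Y_i)$ with unknown distribution $P$. Given a measurable loss $\ell:\mathcal M\times\mathcal X\times\mathcal Y\to[0,1]$, the *population risk* of a model $\theta$ is

$$\mathsf R(\theta)=\int \ell(\theta,x,y)\,\mathrm dP(x,y).\tag{1}$$

An *algorithm* is any Markov kernel $A$ from datasets to lists $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_L)$ of $L$ models. The basic case is $L=1$, and longer lists serve for model selection. The loss used for training, if there is one, need not be $\ell$.

An *estimator* observes $\boldsymbol Z$, the list $\boldsymbol\Theta\sim A(\boldsymbol Z)$, and independent unlabeled patterns drawn from the marginal $P_X$. It may randomize, and it may run $A$ on datasets of its choice. It returns numbers $\widehat R_1,\dots,\widehat R_L$, and its error is

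$$\mathsf E=\max_{j\le L}\big|\widehat R_j-\mathsf R(\Theta_j)\big|.\tag{2}$$

### A. Notation and Main Assumptions

Logarithms are natural, $u_+=\max\{u,0\}$, and $D(\cdot\|\cdot)$ is the relative entropy. The symbols $c$, $C$, and $C_0$ denote positive absolute constants.

A known probability measure $U$ on $\mathcal Y$ serves as *reference measure on the labels*. Throughout, it is assumed that

$$H\triangleq\int D\big(P_{Y|X=x}\,\|\,U\big)\,\mathrm dP_X(x)<\infty.\tag{3}$$

When $\mathcal Y$ is finite, $U$ is taken to be uniform. Then $H\le\log|\mathcal Y|$ for every $P$.

**Definition 1 (Noisy Distribution).** Let $\eta\in(0,\tfrac12]$. The distribution $P$ is *$\eta$-noisy* if $P_X\otimes U$ is absolutely continuous with respect to $P$, and the Radon–Nikodym derivative $w=\mathrm d(P_X\otimes U)/\mathrm dP$ satisfies

$$\int w^2\,\mathrm dP\le\frac1\eta.\tag{4}$$

### B. Examples

*1) Classification.* If every label has conditional probability at least $\eta/|\mathcal Y|$ given the pattern, then $w\le1/\eta$ and (4) holds. This includes an arbitrary binary target whose labels are flipped with probability $\eta/2$.

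*2) Logistic labels.* If $Y$ is binary with an arbitrary log-odds function $g$, then $\int w^2\,\mathrm dP=\mathbb E\cosh^2(g(X)/2)$. No uniform lower bound on the noise is needed.

*3) Regression.* If $Y=g(X)+\xi$, with $\xi$ an independent standard Gaussian variable, and $U$ is standard Gaussian, then $\int w^2\,\mathrm dP=\mathbb E\exp(g(X)^2)$ and $H=\mathbb E\,g(X)^2/2$.

## III. Gibbs Measures on the Set of Labels

A *label kernel* is a Markov kernel $G=(G_x)_{x\in\mathcal X}$ from patterns to labels. It predicts the loss of a model $\theta$ at an unlabeled pattern $x$ to be

$$\ell_G(\theta,x)=\int\ell(\theta,x,y)\,\mathrm dG_x(y).\tag{5}$$

Two quantities measure its quality:

$$\mathsf D(G)=\int D\big(P_{Y|X=x}\,\|\,G_x\big)\,\mathrm dP_X(x),\tag{6}$$

$$\mathsf S(G,\boldsymbol\theta)=\max_{j\le L}\Big|\mathsf R(\theta_j)-\int\ell_G(\theta_j,x)\,\mathrm dP_X(x)\Big|.\tag{7}$$

The second is a sensitivity in the spirit of [1], with labels in the place of models. It is the change in expected loss caused by a deviation from $G$ to the true conditional distribution.

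**Definition 2 (Gibbs Update).** Fix a threshold $r\ge0$. Given a label kernel $G$, a list $\boldsymbol\theta$, and a block $B$ of $k$ data points, let

$$\widehat e_j=\frac1k\sum_{(x,y)\in B}\big(\ell(\theta_j,x,y)-\ell_G(\theta_j,x)\big).$$

Let $j^\star$ be the first index that maximizes $|\widehat e_j|$, and let $a=\operatorname{sgn}(\widehat e_{j^\star})\,(|\widehat e_{j^\star}|-r)_+$. The *update* $\mathsf U(G,\boldsymbol\theta,B)$ is the label kernel $G'$ given by

$$\frac{\mathrm dG'_x}{\mathrm dG_x}(y)=\frac{\exp\big(4a\,\ell(\theta_{j^\star},x,y)\big)}{\int\exp\big(4a\,\ell(\theta_{j^\star},x,y')\big)\,\mathrm dG_x(y')}.\tag{8}$$

For $a\neq0$, the measure $G'_x$ solves an ERM-RER problem on $\mathcal Y$ with reference measure $G_x$, regularization factor $1/(4|a|)$, and loss $\ell$ or $1-\ell$. As with the Gibbs reference measures in [1, Sec. IV-B], successive updates compose into a single Gibbs measure. Gibbs measures on the data also appear in [19], for a different purpose.

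The next lemma shows that a large sensitivity forces the relative entropy to decrease.

**Lemma 1.** Let $G$ and $\boldsymbol\theta$ be fixed, with $\mathsf D(G)<\infty$, and let $B\sim P^{\otimes k}$. Then

$$\mathbb E\,\mathsf D\big(\mathsf U(G,\boldsymbol\theta,B)\big)\le\mathsf D(G)-\frac12\big(\mathsf S(G,\boldsymbol\theta)-2r\big)_+^2+\nu,\qquad \nu\triangleq\frac{20L}{k}\,e^{-kr^2/2}.\tag{9}$$

Moreover, if $X'_1,\dots,X'_k$ are independent with distribution $P_X$, then

$$\mathbb E\Big(\max_{j\le L}\Big|\frac1k\sum_{i=1}^k\ell_G(\theta_j,X'_i)-\mathsf R(\theta_j)\Big|-3r\Big)_+^2\le2\big(\mathsf S(G,\boldsymbol\theta)-2r\big)_+^2+\frac{\nu}{10}.\tag{10}$$

*Proof:* See Appendix A. ∎

## IV. The Solution to the Risk Estimation Problem

### A. Synthetic Data Points

A *synthetic point* is an unlabeled pattern together with an independent label drawn from $U$. Its distribution is $P_X\otimes U$. Under label noise, a few such points are hard to detect in a large dataset.

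**Lemma 2.** Let $P$ be $\eta$-noisy, and let $N-k\ge n/2$. Let $F$ be a symmetric measurable function of $N$ data points, with values in an interval of length $\Delta$. If $Z_1,\dots,Z_N\sim P$ and the synthetic points $\widetilde Z_1,\dots,\widetilde Z_k$ are all independent, then

$$\big|\mathbb EF(Z_1,\dots,Z_{N-k},\widetilde Z_1,\dots,\widetilde Z_k)-\mathbb EF(Z_1,\dots,Z_N)\big|\le\frac{k\Delta}{\sqrt{n\eta}}.\tag{11}$$

*Proof:* Replace the points one at a time, conditioning on the synthetic points already inserted. Each step concerns a symmetric function $F'$ of $m>n/2$ points. A change of measure, followed by symmetry, gives

$$\mathbb EF'(Z_1,\dots,Z_{m-1},\widetilde Z)=\mathbb E\Big[F'(Z_1,\dots,Z_m)\,\frac1m\sum_{i=1}^mw(Z_i)\Big].$$

Since $\mathbb Ew(Z_1)=1$, the step changes the expectation by the covariance of the two factors. Their standard deviations are at most $\Delta/2$ and $1/\sqrt{m\eta}$, respectively. Summing over the $k$ steps proves (11). ∎

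### B. The Estimator

The estimator has three parameters: positive integers $T$ and $k$ with $Tk\le n/2$, and the threshold $r$. Let $\bar A$ be the algorithm that shuffles its input uniformly at random and then runs $A$.

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Shuffle $\boldsymbol Z$, and split it into blocks $B_1,\dots,B_\tau$ of size $k$ and a remainder $V$.
2. Form blocks $\widetilde B_1,\dots,\widetilde B_\tau$, each made of $k$ new synthetic points.
3. Set $G^{(0)}_x=U$ for all $x$. For $s=0,\dots,\tau-1$, retrain and update:
$$\boldsymbol\Theta^{(s)}\sim\bar A\big(V,B_1,\dots,B_s,\widetilde B_{s+1},\dots,\widetilde B_\tau\big),\qquad G^{(s+1)}=\mathsf U\big(G^{(s)},\boldsymbol\Theta^{(s)},B_{s+1}\big).\tag{12}$$
4. Using $k$ further unlabeled patterns $X'_1,\dots,X'_k$ and the given list $\boldsymbol\Theta$, return
$$\widehat R_j=\frac1k\sum_{i=1}^k\ell_{G^{(\tau)}}(\Theta_j,X'_i).\tag{13}$$

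The estimator treats $A$ as a black box. It makes fewer than $T$ calls to it, all on datasets of size $n$, and it uses at most $Tk$ unlabeled patterns.

### C. Accuracy of the Estimator

The central result is the following.

**Theorem 1.** Let $P$ be $\eta$-noisy, let $Tk\le\sqrt{n\eta}$, and let $r\ge0$. For every algorithm, the error of the estimator (13) satisfies

$$\mathbb E\,(\mathsf E-3r)_+^2\le\frac{8H+2}{T}+\frac{162L}{k}\,e^{-kr^2/2}.\tag{14}$$

*Proof:* See Appendix B. ∎

The bound does not depend on the algorithm, on the spaces $\mathcal M$ and $\mathcal X$, or on the marginal $P_X$. Two choices of the parameters are of particular interest.

**Corollary 1.** Let $P$ be $\eta$-noisy with $n\eta\ge4$. For $L=1$, there are parameters depending only on $n\eta$ such that, for every algorithm,

$$\mathbb E\,\mathsf E^2\le\frac{16H+328}{(n\eta)^{1/4}}.\tag{15}$$

For all $L$ and $\varepsilon\in(0,1)$, there are parameters depending only on $(n\eta,L,\varepsilon)$ such that, for every algorithm,

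$$\Pr(\mathsf E>\varepsilon)\le\frac{C(1+H)\log(Ln\eta)}{\varepsilon^4\sqrt{n\eta}}.\tag{16}$$

*Proof:* For (15), take $r=0$ and $T=k=\lfloor(n\eta)^{1/4}\rfloor$.

For (16), let $W=\sqrt{n\eta}$, $r=\varepsilon/4$, and $k=\lceil32\varepsilon^{-2}\log(LW)\rceil$. If $k>W$, the right-hand side of (16) exceeds one for $C\ge64$. Otherwise, take $T=\lfloor W/k\rfloor\ge W/(2k)$. Markov's inequality and (14) yield

$$\Pr(\mathsf E>\varepsilon)\le\frac{16}{\varepsilon^2}\Big(\frac{(16H+4)k}{W}+\frac{162}{kW}\Big),$$

which implies (16). ∎

When $P_X$ is known, the estimator can generate the unlabeled patterns itself. Its output can then be averaged over all of its internal randomness, and (14) is preserved by convexity. In the terminology of [13], every algorithm is therefore uniformly estimable over any collection of $\eta$-noisy distributions with a common marginal and a fixed finite set of labels. Both the precision and the probability of failure vanish as $n\eta\to\infty$.

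### D. The Gibbs Algorithm

Let $Q$ be a $\sigma$-finite measure on $\mathcal M$, let $\lambda>0$, and let $\mathsf L_{\boldsymbol z}$ be the empirical risk of a possibly unbounded training loss. The Gibbs algorithm [1] samples from the measure given by

$$\frac{\mathrm dP^{(Q,\lambda)}_{\Theta|\boldsymbol Z=\boldsymbol z}}{\mathrm dQ}(\theta)=\frac{\exp(-\mathsf L_{\boldsymbol z}(\theta)/\lambda)}{\int\exp(-\mathsf L_{\boldsymbol z}/\lambda)\,\mathrm dQ}.\tag{17}$$

When the denominator is zero or infinite, a fixed model is returned.

**Corollary 2.** Under the assumptions of Corollary 1, let $\Theta_j$ be sampled from (17) with arbitrary fixed parameters $(Q_j,\lambda_j)$, for $j\le L$, all using the entire dataset. Let $\hat\jmath$ minimize $\widehat R_j$. Outside an event whose probability is bounded as in (16), all $L$ population risks are estimated within $\varepsilon$, and

$$\mathsf R(\Theta_{\hat\jmath})\le\min_{j\le L}\mathsf R(\Theta_j)+2\varepsilon.\tag{18}$$

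*Proof:* Both statements hold on the event $\mathsf E\le\varepsilon$. ∎

The reference measure and the regularization factor can thus be selected without withholding any label from training. Since the training error is observed, the generalization gap of each sampled model is also estimated within $\varepsilon$.

## V. Fundamental Limits

In this section, labels are binary, $\ell$ is the zero-one loss, and $L=1$.

### A. The Amount of Noise

The following converse applies to all estimators, including those that know the algorithm and the marginal $P_X$ and have unlimited computation.

**Theorem 2.** Let $\eta\in(0,\frac12]$ and $n\eta\ge C_0$. There exist a finite set of classifiers and a finite family of $\eta$-noisy distributions with a common marginal that have the following property. Let $\Theta$ be produced by the Gibbs algorithm with the zero-one training loss, the counting measure as reference, and any $\lambda\le1/(n\log(4/\eta))$. Then every estimator satisfies, for some distribution in the family,

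$$\Pr\Big(\mathsf E\ge\frac18\Big)\ge\frac{c}{\sqrt{n\eta}}\Big(1+\frac{\log(n\eta)}{\log(1/\eta)}\Big).\tag{19}$$

*Proof:* See Appendix C. ∎

The construction is a random code operating near capacity. The logarithm in (19) comes from datasets on which the best-fitting model is the true one although its posterior probability is small. It is akin to the third-order term $\frac12\log n$ in channel coding [20].

Define the minimax probability of failure as

$$\delta^\star(n,\eta,\varepsilon)=\sup_{A}\ \inf_{\widehat R}\ \sup_{P\ \eta\text{-noisy}}\Pr(\mathsf E>\varepsilon).\tag{20}$$

The outer supremum ranges over all pattern spaces, sets of classifiers, and algorithms. The estimator may depend on these and may use any number of unlabeled patterns.

**Corollary 3.** Fix $\varepsilon\in(0,\frac18)$.

(a) For any sequence $\eta_n\in(0,\frac12]$, it holds that $\delta^\star(n,\eta_n,\varepsilon)\to0$ if and only if $n\eta_n\to\infty$.

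(b) For fixed $\eta$ and all large $n$, the quantity $\delta^\star(n,\eta,\varepsilon)$ lies between two positive constant multiples of $(\log n)/\sqrt n$, with constants depending only on $\eta$ and $\varepsilon$.

*Proof:* Part (b) and the sufficiency in (a) follow from (16) and (19). Suppose that $n\eta_n\le K$ along a subsequence, with $K\ge C_0$. Every $(K/n)$-noisy distribution is then $\eta_n$-noisy. Hence (19), applied with $\eta=K/n$, bounds $\delta^\star$ away from zero along the subsequence. ∎

### B. Unlabeled Patterns and Retraining

The estimator uses two resources besides noise, and neither can be dropped.

**Theorem 3.** Let $n\ge1$.

(a) There is an algorithm for which every estimator that uses no unlabeled patterns satisfies $\Pr(\mathsf E\ge\frac18)\ge\frac1{2e}$ for some $\frac12$-noisy distribution.

(b) Consider any estimator that accesses the algorithm only through at most $T\ge1$ calls. There are an algorithm and a $\frac12$-noisy distribution, with known marginal, for which $\Pr(\mathsf E\ge c/\sqrt T)\ge\frac14$.

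*Proof:* See Appendix D. ∎

By part (b), the term of order $1/T$ in (14) is optimal among black-box estimators.

## VI. Noiseless Labels

Without noise, estimation can fail at a prescribed sample size. Such sample sizes are nevertheless rare.

Let $Z_1,Z_2,\dots$ be independent with distribution $P$. For each $n$, let $\boldsymbol\Theta^{(n)}$ be produced from $(Z_1,\dots,Z_n)$ by an arbitrary algorithm $A_n$, using independent randomness. Set $G^{(n)}_x=U$ for $1\le n\le k$, and

$$G^{(n+k)}=\mathsf U\big(G^{(n)},\boldsymbol\Theta^{(n)},(Z_{n+1},\dots,Z_{n+k})\big).\tag{21}$$

Estimate the risks of $\boldsymbol\Theta^{(n)}$ as in (13), using the kernel $G^{(n)}$, and denote the error by $\mathsf E_n$. This estimate uses no label beyond the first $n$.

**Theorem 4.** Let $P$ be any distribution satisfying (3). Let $N\ge1$, $\varepsilon\in(0,1)$, $r=\varepsilon/4$, and $k=\lceil32\varepsilon^{-2}\log(2LN)\rceil$. Then

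$$\mathbb E\,\big|\{n\le N:\mathsf E_n>\varepsilon\}\big|\le\frac{C(1+H)\log(2LN)}{\varepsilon^4}.\tag{22}$$

*Proof:* The block in (21) is independent of $(G^{(n)},\boldsymbol\Theta^{(n)})$, so (9) applies conditionally. Sum over $n\le N$, and telescope within each residue class modulo $k$. Since $\mathsf D\ge0$,

$$\sum_{n\le N}\mathbb E\big(\mathsf S(G^{(n)},\boldsymbol\Theta^{(n)})-2r\big)_+^2\le2kH+2N\nu.$$

By (10), it follows that $\sum_{n\le N}\mathbb E(\mathsf E_n-3r)_+^2\le4kH+5N\nu$. Finally, $N\nu\le10$, and each $n$ with $\mathsf E_n>\varepsilon$ contributes at least $\varepsilon^2/16$ to $\sum_{n\le N}(\mathsf E_n-3r)_+^2$. ∎

## VII. Conclusions and Final Remarks

Under label noise, the responses of an algorithm to small perturbations of its training dataset determine the population risk of the model it produced. This answers the question raised in [1] in an operational form, for the Gibbs algorithm and for every other algorithm. It also shows that the impossibility results in [12], [13] depend on two features: essentially noiseless labels, and a distribution tuned to the sample size.

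The threshold $n\eta\to\infty$ is sharp. So are the order $(\log n)/\sqrt n$ of the probability of failure at fixed noise and accuracy, and the order of the number of retrainings. The factor $\varepsilon^{-4}$ in (16) has not been shown to be optimal, and the best rate in (15) remains open.

The guarantees concern independent, identically distributed data and a bounded evaluation loss. They converge more slowly than those of a held-out test set. Their advantage is that they apply to the model trained on all the data, which may differ arbitrarily from any model trained with some data withheld.

## Appendix A: Proof of Lemma 1

Let $e_j=\mathsf R(\theta_j)-\int\ell_G(\theta_j,x)\,\mathrm dP_X(x)$, so that $\mathsf S(G,\boldsymbol\theta)=\max_j|e_j|$. Let

$$\xi_j=\widehat e_j-e_j,\qquad \Xi=\max_{j\le L}(|\xi_j|-r)_+ .$$

Hoeffding's lemma [21] states that $\log\mathbb Ee^{\alpha V}\le\alpha\mathbb EV+\alpha^2/8$ for every random variable $V\in[0,1]$ and every real $\alpha$. Applying it to the denominator of (8) gives

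$$\mathsf D(G')-\mathsf D(G)=-4a\,\mathsf R(\theta_{j^\star})+\int\log\Big(\int e^{4a\ell(\theta_{j^\star},x,y)}\,\mathrm dG_x(y)\Big)\mathrm dP_X(x)\le-4a\,e_{j^\star}+2a^2.\tag{23}$$

By the definition of $a$, it holds that $a\,\widehat e_{j^\star}=a^2+r|a|$. Therefore $a\,e_{j^\star}\ge a^2-|a|\,\Xi$, and

$$\mathsf D(G')-\mathsf D(G)\le-2a^2+4|a|\,\Xi\le-a^2+4\Xi^2.\tag{24}$$

On the other hand,

$$\mathsf S(G,\boldsymbol\theta)\le\max_j|\widehat e_j|+\max_j|\xi_j|\le|a|+2r+\Xi,$$

so that $(\mathsf S(G,\boldsymbol\theta)-2r)_+^2\le2a^2+2\Xi^2$. Combining this with (24) yields

$$\mathsf D(G')-\mathsf D(G)\le-\tfrac12\big(\mathsf S(G,\boldsymbol\theta)-2r\big)_+^2+5\Xi^2.\tag{25}$$

Each $\widehat e_j$ is an average of $k$ independent variables in $[-1,1]$ with mean $e_j$. Hoeffding's inequality [21] gives $\Pr(|\xi_j|>s)\le2e^{-ks^2/2}$. Hence

$$\mathbb E\,\Xi^2\le L\int_0^\infty4u\,e^{-k(r+u)^2/2}\,\mathrm du\le\frac{4L}{k}e^{-kr^2/2}=\frac\nu5,$$

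and (9) follows.

For (10), let $\xi'_j$ be the deviation of $\frac1k\sum_i\ell_G(\theta_j,X_i')$ from its mean, and let $\Xi'=\max_j(|\xi'_j|-r)_+$. The summands lie in $[0,1]$, so $\Pr(|\xi_j'|>s)\le2e^{-2ks^2}$. The same integration gives

$$\mathbb E\,\Xi'^2\le\frac Lk\,e^{-2kr^2}\le\frac{\nu}{20}.$$

By the triangle inequality, the positive part in (10) is at most $(\mathsf S(G,\boldsymbol\theta)-2r)_+ +\Xi'$. Squaring and taking expectations proves (10). ∎

## Appendix B: Proof of Theorem 1

Since $1\le Tk\le\sqrt{n\eta}$ and $\eta\le\frac12$, it holds that $Tk\le n\eta\le n/2$. The estimator is thus well defined.

*An auxiliary experiment.* For $0\le t\le T$ and a fixed tuple $v$ of $n-tk$ data points, define the experiment $\mathcal E(t,v)$ as follows. Draw independent blocks $B_1,\dots,B_t\sim P^{\otimes k}$ and independent synthetic blocks $\widetilde B_1,\dots,\widetilde B_t$. Given these, draw independently

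$$\boldsymbol\Theta^{(s)}\sim\bar A\big(v,B_1,\dots,B_s,\widetilde B_{s+1},\dots,\widetilde B_t\big),\qquad s=0,\dots,t.\tag{26}$$

Set $G^{(0)}_x=U$ and $G^{(s+1)}=\mathsf U(G^{(s)},\boldsymbol\Theta^{(s)},B_{s+1})$ for $s<t$. Each $\mathsf D(G^{(s)})$ is finite, because the logarithm of (8) is bounded. Define

$$\varphi_t(v)=\mathbb E\,\mathsf D(G^{(t)}),\qquad\psi_t(v)=\mathbb E\big(\mathsf S(G^{(t)},\boldsymbol\Theta^{(t)})-2r\big)_+^2,\qquad F_t=\varphi_t-\tfrac12\psi_t.\tag{27}$$

These functions are symmetric in $v$, because $\bar A$ shuffles its input. They satisfy $\varphi_0=H$, $\varphi_t\ge0$, and $0\le\psi_t\le1$. Let $\Phi_t$ and $\Psi_t$ be the expectations of $\varphi_t$ and $\psi_t$ under $v\sim P^{\otimes(n-tk)}$.

*Relation to the estimator.* The shuffled dataset in Step 1 has distribution $P^{\otimes n}$ and is independent of the permutation that produced it. Given the shuffled dataset, the list $\boldsymbol\Theta$ therefore has the distribution prescribed by $\bar A$. Consequently, given $\tau=t$, the estimator carries out $\mathcal E(t,V)$ with $V\sim P^{\otimes(n-tk)}$, and $\boldsymbol\Theta$ plays the role of $\boldsymbol\Theta^{(t)}$. By (10),

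$$\mathbb E(\mathsf E-3r)_+^2\le\frac2T\sum_{t=0}^{T-1}\Psi_t+\frac\nu{10}.\tag{28}$$

*A recursion in $t$.* Fix $t<T$ and consider $\mathcal E(t+1,v)$. Two facts hold.

- The datasets in (26) with $s\le t$ all contain $\widetilde B_{t+1}$. Given $\widetilde B_{t+1}=b$, the pair $(G^{(t)},\boldsymbol\Theta^{(t)})$ thus has the same distribution as in $\mathcal E(t,(v,b))$.
- None of these datasets contains $B_{t+1}$, and none of the first $t$ updates uses it. Thus $B_{t+1}$ is independent of $(\widetilde B_{t+1},G^{(t)},\boldsymbol\Theta^{(t)})$.

Applying (9) conditionally gives, for every $v$,

$$\varphi_{t+1}(v)\le\mathbb E\,F_t(v,\widetilde B_{t+1})+\nu.\tag{29}$$

Since $F_t\le\varphi_t$, induction shows that $\varphi_t\le H+t\nu$ everywhere. The function $F_t$ therefore takes values in an interval of length at most $H+T\nu+\frac12$.

*Removing the synthetic block.* Average (29) over $v\sim P^{\otimes(n-(t+1)k)}$. Lemma 2 applies to $F_t$ with $N=n-tk$, because $N-k\ge n-Tk\ge n/2$. Since $k/\sqrt{n\eta}\le1/T$, it yields

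$$\Phi_{t+1}\le\Phi_t-\frac12\Psi_t+\nu+\frac{H+T\nu+\frac12}{T}.\tag{30}$$

Summing over $t=0,\dots,T-1$, with $\Phi_0=H$ and $\Phi_T\ge0$, gives

$$\frac1T\sum_{t=0}^{T-1}\Psi_t\le\frac{4H+1}{T}+4\nu.\tag{31}$$

By (28) and (31), $\mathbb E(\mathsf E-3r)_+^2\le(8H+2)/T+8.1\,\nu$. This is (14). ∎

## Appendix C: Proof of Theorem 2

Let

$$\rho=\frac\eta2,\qquad\alpha=\frac\rho{1-\rho}\le\frac13,\qquad\sigma=\sqrt{n\rho},\qquad g=e^{-1/(n\lambda)}.$$

The assumption on $\lambda$ gives $g\le\eta/4\le\alpha/2$.

Let $b$ and $q$ be the probability mass functions of $\mathrm{Bin}(n,\frac12)$ and $\mathrm{Bin}(n,\rho)$, and let $j_0$ be a mode of $q$. Then

$$\frac{b(j)}{b(j_0)}=\frac{q(j)}{q(j_0)}\,\alpha^{j_0-j}.\tag{32}$$

For $C_0$ large enough, Stirling's formula provides an absolute constant $c_1\in(0,1)$ such that

$$\frac{c_1}\sigma\le q(j)\le\frac1\sigma\qquad\text{whenever }|j-j_0|\le\sigma.\tag{33}$$

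It also gives $b(j_0)\le\frac1{16}$. Set $M=1+\lfloor1/(8b(j_0))\rfloor$, so that $\mu\triangleq(M-1)\,b(j_0)\in[\frac1{16},\frac18]$.

*The family of distributions.* Let $\mathcal M=\{1,\dots,M\}$, and let $X$ be uniform on $\{0,1\}^M$. The model $\theta$ predicts the coordinate $X_\theta$. Under $P_i$, the label is $X_i$ flipped independently with probability $\rho$. Each $P_i$ is $\eta$-noisy. Under $P_i$, the model $i$ has risk $\rho\le\frac14$, and every other model has risk $\frac12$.

Draw the index $I$ uniformly, and let $K_\theta$ be the number of training mistakes of the model $\theta$. Given $I$, these counts are independent, with $K_I\sim q$ and $K_\theta\sim b$ for $\theta\ne I$.

The Gibbs algorithm selects $\theta$ with probability proportional to $g^{K_\theta}$. Given everything the estimator observes, the posterior probability of $I=\theta$ is

$$\pi_\theta=\frac{\alpha^{K_\theta}}{\sum_{\theta'}\alpha^{K_{\theta'}}}.$$

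No number is at distance less than $\frac18$ from both $\rho$ and $\frac12$. Therefore

$$\Pr\big(\mathsf E\ge\tfrac18\big)\ge\mathbb E\min\{\pi_\Theta,1-\pi_\Theta\}\ge\mathbb E\big[\pi_\Theta\mathbf 1\{\pi_\Theta\le\tfrac12\}\big]=\Pr\big(\Theta=I,\ \pi_I\le\tfrac12\big).\tag{34}$$

*The incorrect models.* For $u>0$, let $S_u=\sum u^{K_\theta-j_0}$, where the sum is over the models $\theta\ne I$ with $K_\theta\ge j_0$. Three estimates follow from (32) and $q(j)\le q(j_0)$.

1. The probability that some $\theta\ne I$ has $K_\theta<j_0$ is at most $\mu\sum_{i\ge1}\alpha^i\le\frac1{16}$.
2. It holds that $\mathbb ES_g\le\mu\sum_{i\ge0}(g/\alpha)^i\le\frac14$. Hence $\Pr(S_g>1)\le\frac14$.
3. By (33), $\mathbb ES_\alpha=\mu\sum_{j\ge j_0}q(j)/q(j_0)\ge c_1\sigma/16$. The summands of $S_\alpha$ are independent and lie in $[0,1]$, so $\operatorname{Var}S_\alpha\le\mathbb ES_\alpha$. For $C_0$ large enough, Chebyshev's inequality gives $\Pr(S_\alpha<c_1\sigma/32)\le\frac18$.

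Thus, with probability at least $\frac12$ and independently of $K_I$,

$$\min_{\theta\ne I}K_\theta\ge j_0,\qquad S_g\le1,\qquad S_\alpha\ge c_1\sigma/32.\tag{35}$$

*The correct model.* Let

$$i^\star=\Big\lfloor\frac{\log(c_1\sigma/32)}{\log(1/\alpha)}\Big\rfloor.$$

For $C_0$ large enough, $0\le i^\star\le\sigma$. By (33), the event $j_0-i^\star\le K_I\le j_0$ has probability at least $(i^\star+1)c_1/\sigma$.

Suppose that this event and (35) both occur. Then $g^{K_I-j_0}\ge1\ge S_g$, so the Gibbs algorithm selects $I$ with probability at least $\frac12$. Moreover, $\alpha^{K_I-j_0}\le\alpha^{-i^\star}\le S_\alpha$, so $\pi_I\le\frac12$. By (34),

$$\Pr\big(\mathsf E\ge\tfrac18\big)\ge\frac{(i^\star+1)c_1}{4\sigma}.\tag{36}$$

Finally, $\log(1/\alpha)\le2\log(1/\eta)$, and $\log(c_1\sigma/32)\ge\frac14\log(n\eta)$ for $C_0$ large enough. Hence

$$i^\star+1\ge\max\Big\{1,\ \frac{\log(n\eta)}{8\log(1/\eta)}\Big\}.$$

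This proves (19) on average over $I$, and therefore for some $P_i$. ∎

## Appendix D: Proof of Theorem 3

*Part (a).* The construction hides a noiseless example of the kind used in [13] inside the patterns.

Let $M=2^n+1$, and let patterns be pairs $(x,x_0)\in\{0,1\}^M\times\{0,1\}$. Under $P_i$, the vector $x$ is uniform, $x_0=x_i$, and the label is an independent Bernoulli variable with mean $\frac14$. This distribution is $\frac12$-noisy. The model $\theta\in\{1,\dots,M\}$ predicts $x_\theta\oplus x_0$. Its risk is $\frac14$ if $\theta=i$, and $\frac12$ otherwise.

The algorithm samples uniformly from the set $\mathcal C$ of models for which $x_\theta=x_0$ on all training patterns. If the index $I$ is uniform, its posterior distribution given $(\boldsymbol Z,\Theta)$ is uniform on $\mathcal C$. Moreover,

$$\Pr(|\mathcal C|=2)=(1-2^{-n})^{2^n-1}\ge1/e.$$

On this event, the two possible values of $\mathsf R(\Theta)$ are equally likely. Hence $\Pr(\mathsf E\ge\frac18)\ge\frac1{2e}$ on average over $I$, and therefore for some $P_i$.

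*Part (b).* Let $J=4T+1$, let $X$ be uniform on $\{1,\dots,N\}$, and let the labels be signs. Draw independent uniform signs $s_j$ and $h_j(x)$, for $j\le J$ and $x\le N$. The label of $x$ is $\operatorname{sgn}\sum_js_jh_j(x)$, flipped independently with probability $\frac14$. Every such distribution is $\frac12$-noisy.

Assign to each dataset $\boldsymbol z$ an independent uniform index $\iota(\boldsymbol z)\in\{1,\dots,J\}$. On input $\boldsymbol z$, the algorithm returns the classifier that equals $1$ on the patterns of $\boldsymbol z$ and equals $h_{\iota(\boldsymbol z)}$ elsewhere.

Write $j=\iota(\boldsymbol Z)$. As $N\to\infty$, the law of large numbers gives

$$\mathsf R(\Theta)=\tfrac12-\tfrac14s_jm+o(1)\tag{37}$$

in probability. Here $m=J^{-1}\,\mathbb E\big|\sum_{i\le J}h_i(1)\big|$, and $m\ge c/\sqrt J$ by Khintchine's inequality.

Let $\mathcal G$ be the event that no call made by the estimator on a dataset other than $\boldsymbol Z$ has index $j$. Each new dataset receives a fresh index, so $\Pr(\mathcal G)\ge1-T/J\ge\frac34$.

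Condition on the patterns, the label flips, the map $\iota$, and the randomness of the estimator. Consider the transformation that reverses $s_j$ and reverses $h_j$ on the training patterns. It preserves the training labels, and hence $\boldsymbol Z$, $j$, and $\Theta$. It is therefore an involution of the uniformly distributed signs, and it preserves their distribution.

On $\mathcal G$, this transformation also preserves the answer to every call, and thus both the estimate and the event $\mathcal G$. It follows that, given $\mathcal G$, the sign $s_j$ is uniform and independent of the estimate. By (37), $\Pr(\mathsf E\ge m/5)\ge\frac38-o(1)$.

Taking $N$ large and fixing a suitable realization of $(s,h,\iota)$ proves the claim. ∎
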